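# An Exponential Learning Rate Schedule Makes Gradient Descent Superlinear

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Arora (2020) proved that weight decay on a normalized network is equivalent to an exponentially increasing learning rate. They left open why such a schedule should help, and suggested that the answer must lie in the discreteness of gradient descent. This paper gives one answer: the growing learning rate stores the curvature of the loss in the weights.

- For every smooth strongly convex $f$, run gradient descent on the scale-invariant loss $f(A^{-1}b)$, increase the learning rate exponentially, and then halve it once. The excess loss after $T$ steps is $T^{-(1-o(1))T}$, the form of the explicit rates known for BFGS. The schedule depends only on $T$. Without normalization, no predetermined schedule is superlinear, even on one-dimensional quadratics.
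- For a general normalization, the weights approach the solution of a semidefinite program built from the Hessian. For per-neuron normalization it is a block form of the dual of the Goemans–Williamson program. Its value gives the height of the loss plateau.
- These results use a negligible random perturbation while the learning rate grows. With a slower schedule and a random start, no perturbation is needed and convergence is still superlinear.

## 1 Introduction

On a scale-invariant loss, gradient descent (GD) with weight decay (WD) is the same algorithm as GD with an exponentially increasing learning rate (LR) (Li & Arora, 2020). Classical optimization has little good to say about this schedule. It leaves the range where the descent lemma holds, and it prevents convergence. In continuous time it only changes the speed of the trajectory. Yet it trains well, and an instant LR decay brings a sudden improvement.

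We show that the oscillation which prevents convergence does useful work. A normalized parametrization has directions that do not affect the loss, and the position along them acts as a preconditioner. The oscillation moves this preconditioner to the one of least trace that keeps GD stable. If the normalization is rich enough, that preconditioner is half the Hessian, and halving the LR turns each later step into an almost exact Newton step.

**Theorem 1.1 (Main, Informal).** Let $f:\mathbb R^d\to\mathbb R$ be $C^4$ and strongly convex, and let $L(A,b)=f(A^{-1}b)$. Given $T$, put $\alpha=(\ln T)^3/T$. Run slightly perturbed GD on $L$ with LR $\alpha(1+\alpha)^t$ for about $T/\ln T$ steps. Then halve the LR and run plain GD. From any start, with probability at least $1-\alpha$ for large $T$,
$$f(A_T^{-1}b_T)-\min f\le T^{-(1-o(1))T}.$$

The rigorous version is Theorem 2.8, which needs no convexity. In the usual language the recipe is: *train with constant LR and WD, then halve the LR and switch WD off.* There is no line search, momentum or explicit curvature estimate.

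Section 2 identifies the learned preconditioner for a general normalization and derives the rate. Section 3 gives examples. Section 4 shows what fails without normalization or without large steps.

### 1.1 Related Work

Arora et al. (2019) and Li et al. (2022) prove polynomial rates to approximate stationarity on scale-invariant losses. Tanaka & Kunin (2021) and Lyu et al. (2022) observe that the weight norm behaves like the accumulator of RMSProp. Ziyin et al. (2024) study the equilibria that gradient noise creates along symmetry directions. Arora et al. (2018) show that overparametrization can precondition GD.

**The edge of stability.** GD often runs with sharpness near $2/\eta$ (Cohen et al., 2021). Lyu et al. (2022) and Damian et al. (2023) analyze this regime when one eigenvalue is at the threshold, using a nearly conserved energy. Lemma 2.4 is a matrix version of that idea. We need it because in Theorem 1.1 all $d$ eigenvalues reach the threshold. Cohen et al. (2025) treat several eigenvalues by informal time averaging. They predict that the stationary preconditioner of RMSProp solves a minimum-trace program related to Max-Cut. Theorem 2.2 proves a law of this kind for GD on normalized losses.

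**Step sizes and superlinear rates.** Predetermined schedules can improve a linear rate (Young, 1953; Altschuler & Parrilo, 2025). Clément & Steinerberger (2026) obtain linear rates from exponentially increasing steps with restarts. Superlinear convergence is classical for quasi-Newton methods (Broyden et al., 1973), with explicit rates of the form $(C/T)^{T/2}$ in distance (Rodomanov & Nesterov, 2022; Jin & Mokhtari, 2023). Jiang et al. (2023) and Gao et al. (2025) reach such rates by running a separate online learner for a matrix. We know of no earlier superlinear guarantee for GD on the objective itself under a problem-independent schedule.

### 1.2 Preliminaries and Notations

The parameter $W$ is a tuple of matrices $W^i\in\mathbb R^{k_i\times n_i}$ with $1\le k_i<n_i$. Matrix operations are blockwise, $\operatorname{tr}$ adds the traces of the blocks, and $\|\cdot\|$ is the Frobenius norm. Let $\mathcal S$ be the space of tuples of symmetric $k_i\times k_i$ matrices.

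**Definition 1.2 (Normalized Loss).** A $C^4$ loss $L$ on an open set $\Omega$ of full-row-rank tuples is *normalized* if $AW\in\Omega$ and $L(AW)=L(W)$ for all $W\in\Omega$ and all tuples $A$ of square matrices with positive determinants.

When all $k_i=1$, this is the scale invariance produced by Batch Normalization (BN). Larger $k_i$ arise when a layer matters only through its row space, for example when it is followed by whitening and a rotation-invariant loss. Differentiating the invariance gives $\nabla L(cW)=\nabla L(W)/c$ and $W\nabla L(W)^\top=0$.

**Assumption 1.3.** Gradient flow from $W_{\rm init}$ converges to a local minimizer $W_\infty\in\Omega$ that is nondegenerate modulo the symmetry.

To make this precise, apply an orthogonal change of coordinates in each $\mathbb R^{n_i}$ so that $W_\infty=[R_\infty\,|\,0]$ with positive determinants. This commutes with our algorithms. Near the orbit of $W_\infty$ write
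$$W=R\,[I\,|\,X],\qquad f(X)=L(W)-L(W_\infty),\qquad H=\nabla^2f(0).$$
Nondegeneracy means that $H$ is a positive definite operator on the space $\mathcal X$ of tuples $X$. Each $P\in\mathcal S$ also acts on $\mathcal X$, by left multiplication. Assumption 1.3 is in force throughout Section 2.

The growth rate $\alpha$ is always sufficiently small, and
$$\Lambda=\ln(1/\alpha),\qquad \delta=\sqrt\alpha\,\Lambda^3 .$$
Constants $c,C>0$, including those in $O(\cdot)$, depend only on $L$, $W_{\rm init}$ and the exponent $q$ below.

**Definition 1.4 (Grow, then Halve).** Let $\eta_0=\alpha$. In the *growth phase* $t<T_1$,
$$W_{t+1}=W_t-\eta_t\nabla L(W_t)+\sqrt{\eta_t}\,\xi_t,\qquad \eta_{t+1}=(1+\alpha_t)\eta_t .$$
From time $T_1$ on, run plain GD with constant LR $\eta_{T_1}/2$. We use two schedules.

- **EXP.** Take $\alpha_t=\alpha$, $W_0=W_{\rm init}$ and $\Lambda^2/\alpha\le T_1\le\alpha^{-2}$. The $\xi_t$ are independent and uniform in the ball of radius $\alpha^q$, for any fixed $q\ge4$.
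- **POLY.** Take $\xi_t=0$, $\alpha_t=\alpha u_t/(t+1)$ and $T_1=\lceil e^{2\Lambda^2/\alpha}\rceil$. Here $W_0$ is uniform in the ball of radius $\alpha$ around $W_{\rm init}$, the $u_t$ are uniform in $[\frac12,1]$, and all are independent.

By Theorem 2.1 of Li & Arora (2020), the growth phase of EXP is perturbed GD with constant LR $\eta$ and WD $\lambda$, where $(1-\eta\lambda)^{-2}=1+\alpha$.

We measure time by $\tau(s,t)=\sum_{s\le u<t}\alpha_u$. Both schedules have $\tau(0,T_1)\ge\Lambda^2$. The object of interest is the *preconditioner*
$$P_t=R_t^\top R_t/\eta_t .$$

**Lemma 1.5 (One Step).** Let $P=R^\top R/\eta$, $G=\nabla f(X)$ and $D=P^{-1}G$. One unperturbed GD step with LR $\eta$ gives
$$R^+=R(I+DX^\top),\qquad X^+=(I+DX^\top)^{-1}(X-D),$$
$$(R^+)^\top R^+/\eta=P+GX^\top+XG^\top+XG^\top P^{-1}GX^\top .$$

*Proof.* Write $W=[R\,|\,Z]$, so $X=R^{-1}Z$ and $dX=R^{-1}(dZ-dR\,X)$. Hence $\nabla L=R^{-\top}[-GX^\top\,|\,G]$. Now use $\eta R^{-\top}=RP^{-1}$. ∎

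## 2 Deriving the Superlinear Rate

### 2.1 Learning the Curvature: Case of one parameter

For intuition, take $x=b/a$ and $f(x)=hx^2/2$. To leading order, Lemma 1.5 reads
$$x^+=(1-h/p)\,x,\qquad p^+=p+2hx^2-\alpha p .$$
LR growth lowers $p$. Once $p<h/2$, the oscillation in $x$ grows and raises $p$ again. The quantity $(p-h/2)^2/h+f(x)$ changes by about $-\alpha(p-h/2)$ per step. If $p$ cannot linger below $h/2$, it must therefore approach $h/2$. Halving the LR then gives $p\approx h$, and $x^+\approx0$.

In higher dimension, a single oscillating vector has to adjust an entire matrix. We do not track its direction. Instead we compare $P_t$ with every nearby stable preconditioner.

### 2.2 Learning the Curvature: Case of a general normalization

**Definition 2.1.** A tuple $P\in\mathcal S$ is *stable* if $P\succeq H/2$ as operators on $\mathcal X$. Let
$$P^\star=\arg\min\{\operatorname{tr}P:\ P\in\mathcal S,\ P\succeq H/2\}.\tag{SDP}$$
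A time $t$ is *calm* if $\|X_t\|\le\delta$ and $P_t+\delta I$ is stable.

**Theorem 2.2 (Growing LR ⇒ Optimal Preconditioner).** Under either schedule, with probability at least $1-\alpha$, every $t\le T_1$ with $\tau(0,t)\ge\Lambda^2/2$ satisfies
$$\|X_t\|\le C\delta,\qquad P_t\succeq H/2-C\delta I,\qquad|\operatorname{tr}P_t-\operatorname{tr}P^\star|\le C\sqrt\delta,\qquad\|P_t-P^\star\|\le C\delta^{1/4}.$$

The proof uses five lemmas. Lemmas 2.3, 2.5 and 2.6 are proved in Appendix A. For the analysis we continue the growth phase until $\bar T=2T_1$ under EXP and $\bar T=T_1^2$ under POLY. Then $\tau(T_1,\bar T)\ge\Lambda^2/2$, so every window used below ends before $\bar T$.

**Lemma 2.3 (Entry).** There are a constant $B$ and a calm time $t_0$ with $\tau(0,t_0)\le C\Lambda$, $\eta_{t_0}\le1$ and $\operatorname{tr}P_{t_0}\le B-3$. Up to time $t_0$, the iterates stay in a fixed compact subset of $\Omega$.

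Let $\mathcal P=\{P\in\mathcal S:\frac14\lambda_{\min}(H)I\preceq P\preceq(B+1)I\}$. If $P_t\in\mathcal P$ and $\|X_t\|\le c$, Lemma 1.5 and $\|\xi_t\|\le\alpha_t^4$ give
$$X_{t+1}=X_t-D_t+O(\|X_t\|^3+\alpha_t^4),\tag{1}$$
$$P_{t+1}=P_t-\alpha_tP_t+G_tX_t^\top+X_tG_t^\top+O\big((\|X_t\|^2+\alpha_t)^2\big),\tag{2}$$
$$\operatorname{tr}P_{t+1}-\operatorname{tr}P_t=4f(X_t)-\alpha_t\operatorname{tr}P_t+O(\|X_t\|^3+\alpha_t^2)\ \ge\ c\|X_t\|^2-C\alpha_t.\tag{3}$$

Now fix a stable $Q$ with $\operatorname{tr}Q\le B$. For $Y\in\mathcal S$, let $N(Y)\in\mathcal S$ solve $NQ+QN=Y$. The map $N$ is self-adjoint and positive definite. With $\Gamma=\nabla^3f(0)$, define
$$E_t=\langle P_t-Q,\,N(P_t-Q)\rangle+f(X_t)+\tfrac13\Gamma[X_t,X_t,X_t],\qquad r_t=\|P_t-Q\|+\|X_t\|.$$
For small $r_t$ we have $P_t\in\mathcal P$ and $cr_t^2\le E_t\le Cr_t^2$, uniformly in $Q$. The next lemma replaces the descent lemma. It does not require $P_t$ to be stable.

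**Lemma 2.4 (Energy).** If $r_t\le c$, then
$$E_{t+1}-E_t\le-\alpha_t\operatorname{tr}(P_t-Q)+C(\|X_t\|^2+\alpha_t)(r_t^2+\alpha_t).$$

*Proof.* Drop the index on $P,X,G,D,r$. Put
$$Y=P-Q,\quad N=N(Y),\quad S=Q-H/2\succeq0,\quad U=2X-D,\quad \epsilon=(\|X\|^2+\alpha_t)(r^2+\alpha_t).$$
Both $D$ and $U$ are $O(\|X\|)$. Since $PD=G=HX+O(\|X\|^2)$, we have $HU=2(S+Y)D+O(\|X\|^2)$. As $\|SD\|^2\le C\langle D,SD\rangle$,
$$\|U\|^2\le C\langle D,SD\rangle+Cr^2\|X\|^2.\tag{4}$$

By (2), the first term of $E$ changes by $4\langle NX,G\rangle-2\alpha_t\langle N,P\rangle+O(\epsilon)$. The equation for $N$ gives $2\langle N,P\rangle=\operatorname{tr}Y+O(r^2)$ and $2\langle ND,QD\rangle=\langle D,YD\rangle$. Substituting $2X=D+U$ and $G=QD+YD$, the change equals
$$\langle D,YD\rangle-\alpha_t\operatorname{tr}Y+O(r\|X\|\|U\|+\epsilon).$$

By (1) and Taylor expansion, the second term changes by
$$-\langle D,(S+Y)D\rangle+\tfrac12\Gamma[X,D,D]-\tfrac16\Gamma[D,D,D]+O(\epsilon).$$
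Since $D=2X-U$, the two cubic terms sum to $\frac23\Gamma[X,X,X]+O(\|X\|^2\|U\|)$.

Since $X-D=-X+U$, the third term changes by $-\frac23\Gamma[X,X,X]+O(\|X\|^2\|U\|+\epsilon)$.

Adding the three changes,
$$E_{t+1}-E_t\le-\alpha_t\operatorname{tr}Y-\langle D,SD\rangle+Cr\|X\|\|U\|+C\epsilon .$$
By (4) and Young's inequality, $Cr\|X\|\|U\|\le\langle D,SD\rangle+C'r^2\|X\|^2$. ∎

**Lemma 2.5 (Windows).** Let $\sqrt\alpha\le\rho\le\alpha^{1/5}$, $r_s\le\rho$ and $\tau(s,e)\le\rho$. Then
$$\max_{s\le t\le e}r_t\le C\rho,\qquad\sum_{s\le t<e}\|X_t\|^2\le C\rho,\qquad\sum_{s\le t<e}\alpha_t\operatorname{tr}(P_t-Q)\le C(r_s^2+\rho^3).$$

Randomness is used only in the next lemma.

**Lemma 2.6 (Instability Does Not Last).** There is a constant $C_0$ such that the following holds with probability at least $1-\alpha$. Suppose $t\ge t_0$, $\tau(0,t)\le\tau(0,T_1)+1$, and $\operatorname{tr}P_u\le B-1$ for all $u\in[t_0,t]$. Then $\|X_t\|\le C_0\delta$, and $\hat P_t=P_t+C_0\delta I$ is stable.

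**Lemma 2.7 (Error Bound).** (SDP) has a unique minimizer, and every stable $Q$ satisfies
$$\|Q-P^\star\|^2\le\|Q-H/2\|_{\rm op}\,(\operatorname{tr}Q-\operatorname{tr}P^\star).$$

*Proof.* Sublevel sets are compact, so a minimizer $P^\star$ exists. Write $\operatorname{Tr}$ for the trace of operators on $\mathcal X$. The program is strictly feasible, so there is a multiplier $\Phi\succeq0$ on $\mathcal X$ with $(P^\star-H/2)\Phi=0$ and $\operatorname{Tr}(Y\Phi)=\operatorname{tr}Y$ for all $Y\in\mathcal S$.

Take $Y=Q-P^\star$ and $S=Q-H/2$. Then $Y\Phi=S\Phi$. Since $Y^2\in\mathcal S$,
$$\operatorname{tr}Y^2=\operatorname{Tr}(Y\Phi Y)=\operatorname{Tr}(S\Phi S)\le\|S\|_{\rm op}\operatorname{Tr}(S\Phi)=\|S\|_{\rm op}\operatorname{tr}Y .$$
Uniqueness follows. ∎

*Proof of Theorem 2.2.* Work on the event of Lemma 2.6. Put $\theta=\sqrt\delta$ and $g_t=\operatorname{tr}\hat P_t-\operatorname{tr}P^\star$.

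Let $s\in[t_0,T_1]$ satisfy $\operatorname{tr}P_s\le B-2$ and $\operatorname{tr}P_u\le B-1$ on $[t_0,s]$. For a small constant $\kappa$, take the stable comparator
$$Q=(1-\kappa\theta)\hat P_s+\kappa\theta P^\star .$$
By Lemmas 2.6 and 2.7, $r_s^2\le C\kappa^2\theta^2g_s+C\delta^2\le\theta^2$.

Choose $e$ with $\tau(s,e)\in[\theta/2,\theta]$ and apply Lemma 2.5 with $\rho=\theta$. On $[s,e]$ we get $P_t=P_s+O(\theta)$. So Lemma 2.6 still applies there, and $g_t\ge0$. Also
$$g_t=\operatorname{tr}(P_t-Q)+(1-\kappa\theta)g_s+O(\delta).$$
The $\alpha_t$-weighted average of $g_t$ over $[s,e)$ is therefore at most $(1-\kappa\theta+C\kappa^2\theta)g_s+C\theta^2$. Removing the term $t=s$ changes this average by $O(\alpha/\theta)=O(\theta^2)$. Fix $\kappa$ with $C\kappa\le\frac12$. Then some $s'\in(s,e)$ has
$$g_{s'}\le(1-\kappa\theta/2)\,g_s+C\theta^2 .$$

Starting from $s_0=t_0$, we obtain times $s_0<s_1<\cdots$ with $\tau(s_j,s_{j+1})\le\theta$ and
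$$g_{s_j}\le(1-\kappa\theta/2)^jg_{t_0}+C\theta .$$
In particular $\operatorname{tr}P_{s_j}\le B-3+C\theta\le B-2$, so the construction continues until it passes $T_1$. Between these times $g_t$ moves by $O(\theta)$. Hence
$$0\le g_t\le Ce^{-c\tau(t_0,t)}+C\theta .$$
If $\tau(0,t)\ge\Lambda^2/2$, the right side is $O(\theta)$. Lemmas 2.6 and 2.7 now give all four claims. ∎

### 2.3 Replacing Newton's Method by Instant LR Decay

We write $H\in\mathcal S$ if $H$ is left multiplication by an element of $\mathcal S$. In that case $P^\star=H/2$. The condition is automatic for a single block of size $d\times(d+1)$, because $X$ is then one column.

**Theorem 2.8 (Superlinear Convergence).** Suppose $H\in\mathcal S$. With probability at least $1-\alpha$, for all $j\ge0$,
$$L(W_{T_1+j})-L(W_\infty)\le\begin{cases}(C\alpha\Lambda^6)^{j+1}&\text{under EXP},\\(C\sqrt\alpha\,\Lambda^3)^{j+1}&\text{under POLY}.\end{cases}$$
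In particular, as the horizon $T\to\infty$:

1. EXP with $\alpha=(\ln T)^3/T$ and $T_1=\lceil\Lambda^2/\alpha\rceil$ has excess loss at most $T^{-(1-o(1))T}$ at time $T$.
2. POLY with $\alpha=(\ln\ln T)^3/\ln T$ has excess loss at most $(\ln T)^{-(1/2-o(1))T}$ at time $T$.

*Proof.* Take $Q=H/2$. At the times covered by Theorem 2.2, $\hat P_t-Q$ is positive semidefinite, so its norm is at most its trace. This gives
$$r_t\le\operatorname{tr}(P_t-Q)+C\delta\le C\sqrt\delta .$$

Under EXP we can improve this. Lemma 2.4, $\|X_t\|\le C\delta$ and $\delta^2r_t=o(\alpha)$ give
$$E_{t+1}-E_t\le-\alpha r_t+C\alpha\delta+C\delta^2(r_t^2+\alpha)\le-\alpha r_t/2+C_1\alpha\delta .$$
While $r_t\ge4C_1\delta$, the quantity $\sqrt{E_t}$ drops by at least $c\alpha$ per step. So $r_t<4C_1\delta$ within $O(\sqrt\delta/\alpha)$ steps after time $\Lambda^2/(2\alpha)$, which is before $T_1$. Afterwards $E_t$ can increase only when $r_t<4C_1\delta$, and then by at most $C_1\alpha\delta$. Thus $E_{T_1}\le C\delta^2$.

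We have shown $r_{T_1}\le C\omega$, where $\omega=\delta$ for EXP and $\omega=\sqrt\delta$ for POLY. Halving the LR doubles the preconditioner, which becomes $H+O(\omega)$. In the final phase, Lemma 1.5 gives
$$\|X^+\|\le C(\|P-H\|+\|X\|)\|X\|,\qquad\|P^+-P\|\le C\|X\|^2 .$$
By induction, $\|X\|$ contracts by a factor $C\omega$ at each step, and $P$ moves by $O(\omega^2)$ in total. Since $f(X)\le C\|X\|^2$, the loss is at most $(C\omega^2)^{j+1}$.

In both horizon-dependent choices $T_1=o(T)$. Substituting $\alpha$ gives the two rates. ∎

## 3 Examples illustrating what the weights learn

*Case 1: Any strongly convex function.* Let $W=[A\,|\,b]$ with $\det A>0$, and $L(W)=F(A^{-1}b)$ with $F$ strongly convex and $C^4$. With $x=A^{-1}b$, a GD step is
$$A\leftarrow A+\eta A^{-\top}\nabla F(x)\,x^\top,\qquad b\leftarrow b-\eta A^{-\top}\nabla F(x).$$
The update has rank one. An unperturbed step therefore costs one gradient of $F$ and $O(d^2)$ operations, as in BFGS.

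Gradient flow decreases $F$ and conserves $WW^\top=A(I+xx^\top)A^\top$. So $x$, $A$ and $A^{-1}$ stay bounded, and $\|\nabla L\|^2\ge c(F-\min F)$ along the flow. The gradient decays exponentially and the flow converges. Assumption 1.3 thus holds from every start, and $H\in\mathcal S$. The case $\det A<0$ is the same after negating one row of $W$. This proves Theorem 1.1.

*Case 2: Principal subspaces.* Some losses already have the symmetry. Take
$$L(W)=-\tfrac12\operatorname{tr}\big((WW^\top)^{-1}W\Sigma W^\top\big),\qquad\Sigma=\operatorname{diag}(\Sigma_1,sI),$$
where $\Sigma_1\succ sI$ is $k\times k$. This is the spiked covariance model. Here $f(X)=\frac12\langle X,(\Sigma_1-sI)X\rangle+O(\|X\|^4)$, so $H\in\mathcal S$.

From an orthonormal start, gradient flow has the same row space as $W_{\rm init}e^{t\Sigma}$. For almost every such start this converges exponentially to the top eigenspace, so Theorem 2.8 applies.

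*Case 3: BN and Max-Cut.* If all $k_i=1$, then $P^\star$ has one entry per group, and Theorem 2.2 gives $\|W^i_t\|^2/\eta_t=P^\star_i+O(\delta^{1/4})$. For one group, $P^\star=\lambda_{\max}(H)/2$, the usual edge of stability.

For several groups, stability alone does not determine the norms, and GD solves a nontrivial program. Take a graph on $m$ vertices with Laplacian $\Delta$. Let $W^i=(a_i,b_i)$ with $a_i>0$, let $x_i=b_i/a_i$, and let $L=\frac12x^\top(\Delta+I)x$. Assumption 1.3 holds as in Case 1. By semidefinite duality,
$$2\operatorname{tr}P^\star=\max\{\langle\Delta+I,\Phi\rangle:\Phi\succeq0,\ \Phi_{ii}=1\}=4\,\mathrm{GW}+m,$$
where $\mathrm{GW}$ is the value of the Max-Cut relaxation of Goemans & Williamson (1995). So $\|W_t\|^2/\eta_t=2\,\mathrm{GW}+m/2+O(\sqrt\delta)$.

Li & Arora (2020, Theorem 3.1) show on a toy model that BN with WD does not converge. In our setting the height of the plateau can be computed for every normalized loss.

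**Corollary 3.1 (Plateau).** Under Assumption 1.3 and EXP, the following holds with probability at least $1-\alpha$. Over any $\lceil1/\alpha\rceil$ consecutive steps in $[\Lambda^2/(2\alpha),T_1)$, the average excess loss is
$$\tfrac\alpha4\big(\operatorname{tr}P^\star+O(\sqrt\delta)\big)=(1+o(1))\,\tfrac{\eta\lambda}2\operatorname{tr}P^\star .$$

*Proof.* Sum the equality in (3). Use $\operatorname{tr}P_t=\operatorname{tr}P^\star+O(\sqrt\delta)$ and $\|X_t\|^3\le C\delta f(X_t)$. ∎

## 4 Viewing the Superlinear Rate via Classical Optimization

We remove the ingredients one at a time.

*Without discreteness.* Under gradient flow with WD, $WW^\top$ is only multiplied by a scalar. Its spectrum therefore cannot adapt to the Hessian. A discrete step instead gives $W^+(W^+)^\top=WW^\top+\eta^2\nabla L\nabla L^\top$. The adaptation comes from the term that the continuous limit discards.

*Without large steps.* Suppose the LR stays below the constant $\bar\eta$ of Appendix A.1. Near $W_\infty$, Lemma 1.5 gives $\|X^+\|\ge(1-C\bar\eta)\|X\|$. Convergence is then at best linear.

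*Without normalization.* No choice of schedule helps.

**Theorem 4.1.** For each horizon $T$, fix LRs $\eta_t$ and momentum factors $\gamma_t$, possibly random but independent of $h$. Let $x_{-1}=x_0=1$ and
$$x_{t+1}=x_t+\gamma_t(x_t-x_{t-1})-\eta_thx_t+\xi_t,$$
where, given the schedule, the $\xi_t$ are independent and symmetric. Then for almost every $h\in[1,2]$, $|x_T|^{1/T}$ does not tend to $0$ in probability.

*Proof.* Given the schedule, $x_T$ is $p_T(h)$ plus a symmetric random variable, where $p_T(h)=\prod_j(1-h/z_j)$ has at most $T$ factors. So $|x_T|\ge|p_T(h)|$ with conditional probability at least $\frac12$.

Write $\ln^-y=\max(0,-\ln y)$. The integral $\int_1^2\ln^-|1-h/z|\,dh$ is bounded uniformly in $z\in\mathbb C\setminus\{0\}$. Indeed, $|1-h/z|\ge\frac12$ if $|z|\ge4$, and $|1-h/z|\ge|h-z|/4$ otherwise. Hence
$$\int_1^2\mathbb E\big[T^{-1}\ln^-|p_T(h)|\big]\,dh\le C .$$
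If $|x_T|^{1/T}\to0$ in probability, the same holds for $|p_T(h)|^{1/T}$, and the integrand tends to infinity at $h$. By Fatou's lemma this happens only on a null set. ∎

## 5 Conclusions

On a normalized loss, an increasing LR makes GD compute the stable preconditioner of least trace. The normalization decides which preconditioners are available. When they include the Hessian, one instant LR decay gives a quasi-Newton rate.

The results have limits. They concern full-batch gradients and minimizers that are nondegenerate modulo the symmetry. The superlinear schedules depend on the horizon. The constants depend on the dimension and the condition number, and we have not tracked them. For ordinary BN we identify the preconditioner, but $H\notin\mathcal S$ in general and we claim no superlinear rate. It is open whether the rate of EXP can be reached without perturbations.

## References

- J. Altschuler, P. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *J. ACM*, 2025.
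- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. *ICML*, 2018.
- S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.
- C. Broyden, J. Dennis, J. Moré. On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.*, 1973.
- F. Clément, S. Steinerberger. Gradient descent with exponentially increasing stepsizes and restarts. arXiv:2607.06314, 2026.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.
- J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. *ICLR*, 2025.
- A. Damian, E. Nichani, J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. *ICLR*, 2023.
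- W. Gao, Y.-C. Chu, Y. Ye, M. Udell. Gradient methods with online scaling. *COLT*, 2025.
- M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.
- R. Jiang, Q. Jin, A. Mokhtari. Online learning guided curvature approximation. *COLT*, 2023.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- Q. Jin, A. Mokhtari. Non-asymptotic superlinear convergence of standard quasi-Newton methods. *Math. Program.*, 2023.
- Z. Li, S. Arora. An exponential learning rate schedule for deep learning. *ICLR*, 2020.
- Z. Li, S. Bhojanapalli, M. Zaheer, S. Reddi, S. Kumar. Robust training of neural networks using scale invariant architectures. *ICML*, 2022.
- K. Lyu, Z. Li, S. Arora. Understanding the generalization benefit of normalization layers: sharpness reduction. *NeurIPS*, 2022.
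- A. Rodomanov, Y. Nesterov. Rates of superlinear convergence for classical quasi-Newton methods. *Math. Program.*, 2022.
- H. Tanaka, D. Kunin. Noether's learning dynamics: role of symmetry breaking in neural networks. *NeurIPS*, 2021.
- D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Physics*, 1953.
- L. Ziyin, M. Wang, H. Li, L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. *NeurIPS*, 2024.

## A Omitted Proofs

### A.1 Proof of Lemma 2.3

Fix a small compact neighborhood $\mathcal N$ of $W_\infty$. In $\mathcal N$ and for small $\eta$, Lemma 1.5 gives
$$X^+=X-\eta(R^\top R)^{-1}G+O(\eta\|X\|^3),\qquad R^+-R=O(\eta\|X\|^2).$$
Since $\|G\|^2$, $f(X)$ and $\|X\|^2$ are comparable, for $\eta_t$ below a constant we have
$$f(X_{t+1})\le(1-c\eta_t)f(X_t)+C\|\xi_t\|,\qquad\|R_{t+1}-R_t\|\le C\eta_tf(X_t)+C\|\xi_t\|.\tag{5}$$
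Summing from a time $s$, both $f(X_t)$ and $\|R_t-R_s\|$ are at most $C(f(X_s)+\sum\|\xi_u\|)$. So there is a smaller neighborhood $\mathcal N'$ from which the iterates do not leave $\mathcal N$, as long as the LRs and the total perturbation are small.

Gradient flow reaches the interior of $\mathcal N'$ in finite time. By convergence of Euler's method there is a constant $\bar\eta\le\frac12$ with the following property. GD with steps at most $\bar\eta$, initial error $o(1)$ and total perturbation $o(1)$ stays in a fixed compact set and reaches $\mathcal N'$ when $\sum\eta_t=O(1)$. Decrease $\bar\eta$ so that (5) holds and $R^\top R/(2\bar\eta)$ is stable throughout $\mathcal N$.

Let $t_0$ be the first time with $\eta_t>\bar\eta$. Then $\eta_{t_0}\le2\bar\eta$ and $\tau(0,t_0)\le2\ln(\eta_{t_0}/\eta_0)\le2\Lambda$. The total perturbation is at most $2\alpha^3\Lambda$. Since $\eta_{t+1}-\eta_t\le\alpha\eta_t$, we have $\sum_{t<t_0}\eta_t\ge\bar\eta/(2\alpha)$. By (5),
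$$f(X_{t_0})\le Ce^{-c/\alpha}+C\alpha^3\Lambda .$$
So $t_0$ is calm, and $\operatorname{tr}P_{t_0}\le C/\bar\eta=:B-3$. ∎

### A.2 Proof of Lemma 2.5

Let $M\ge1$ be a constant to be chosen. Suppose $r_t\le M\rho$ for $s\le t<u$, where $u\le e$. By (1) and (2), $r_u\le CM\rho$. Summing (3),
$$\sum_{s\le t<u}\|X_t\|^2\le C\big(r_s+r_u+\tau(s,u)\big)\le CM\rho .$$
Summing Lemma 2.4 and using $\alpha_t\le\rho^2$,
$$cr_u^2+\sum_{s\le t<u}\alpha_t\operatorname{tr}(P_t-Q)\le Cr_s^2+CM^3\rho^3.\tag{6}$$
The sum on the left is at least $-CM\rho^2$. Hence $r_u^2\le C(1+M+M^3\rho)\rho^2$, with $C$ independent of $M$. Choose $M$ large and then $\alpha$ small. This gives $r_u\le M\rho$ and closes the induction. The other two claims are the two displays with $u=e$. ∎

### A.3 Proof of Lemma 2.6

A *block* is an interval of times of the form

- $[s,s+\ell]$ with $\ell=\lceil\Lambda^2/\delta\rceil$, under EXP;
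- $[s,Ks]$ with $s\ge1$ and $K=\lceil\alpha^{-3}\rceil$, under POLY.

It is *quiet* if $P_s\in\mathcal P$ and, over the block,
$$\max\|X_t\|\le\delta/\Lambda,\qquad\sum(\|X_t\|^2+\alpha_t)\le\delta/\Lambda .$$
On a quiet block, $\eta_t/\eta_s=1+O(\delta/\Lambda)$. By Lemma 1.5, $W_t/\sqrt{\eta_s}$ stays within $O(\delta/\Lambda)$ of $[R_s/\sqrt{\eta_s}\,|\,0]$. By scale invariance, this rescaled sequence is perturbed GD with LR $\eta_t/\eta_s$.

**Step 1: Few trajectories stay near an unstable point.** The comparison of two runs follows Jin et al. (2017).

Let $\bar V=[\bar R\,|\,0]$ lie on the orbit of $W_\infty$, with $\bar P=\bar R^\top\bar R\in\mathcal P$ and $\bar P+\delta I$ not stable. We claim that there is a unit vector $v$, depending only on $\bar V$, with the following property. Let $(V_j)_{j\le n}$ and $(V'_j)_{j\le n}$ obey the same recursion
$$V_{j+1}=V_j-\beta_j\nabla L(V_j)+\zeta_j,\qquad\beta_j=1+O(\delta/\Lambda).$$
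If both stay within $O(\delta/\Lambda)$ of $\bar V$ and $V_0-V_0'=av$, then $|a|\le e^{-c\delta n}$.

The top eigenvalue of $\nabla^2L(\bar V)$ is $\max_X\langle X,HX\rangle/\langle X,\bar PX\rangle\ge2+c\delta$. So the symmetric operator $J=I-\nabla^2L(\bar V)$ has norm at least $1+c\delta$. By the pigeonhole principle, some interval $(\mu,\mu+c'\delta)\subset[1,\|J\|_{\rm op}]$ contains no singular value of $J$.

Split each vector as $z=z^++z^-$, according to the singular values above and below this interval. Take $v$ in the upper subspace. The difference of the two runs satisfies $z_{j+1}=(J+\mathcal E_j)z_j$ with $\|\mathcal E_j\|_{\rm op}=o(\delta)$. If $\|z_j^+\|\ge\|z_j^-\|$, then
$$\|z_{j+1}^+\|\ge(\mu+c'\delta-o(\delta))\|z_j^+\|,\qquad\|z_{j+1}^-\|\le(\mu+o(\delta))\|z_j^+\|.$$
So this condition persists, and $1\ge\|z_n\|\ge(1+c'\delta/2)^n|a|$. The claim follows.

**Step 2: Quiet blocks begin at calm times.** From now on write $V_t=W_t/\sqrt{\eta_t}$. Let $\mathcal K$ be the union of two sets:

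- the points $bW$, with $1\le b\le\alpha^{-1/2}$ and $W$ in the compact set of Lemma 2.3;
- the points $R[I\,|\,X]$, with positive determinants, $R^\top R\in\mathcal P$ and $\|X\|\le c$.

This set has diameter $O(\alpha^{-1/2})$. The second and third derivatives of $L$ are bounded by $C$ on a neighborhood of $\mathcal K$ of fixed radius. We show that, with probability at least $1-\alpha$, every $s\le\bar T$ that begins a quiet block and has $V_0,\dots,V_{s-1}\in\mathcal K$ is calm.

*EXP.* Condition on the history up to $s$, and suppose that $P_s\in\mathcal P$ and $P_s+\delta I$ is not stable. Condition also on all later perturbations except $\xi_s$. By Step 1, the values of $\xi_s$ that produce a quiet block meet each line parallel to $v$ in a set of diameter at most $e^{-c\Lambda^2}$. By Fubini's theorem their probability is at most $C\alpha^{-q}e^{-c\Lambda^2}$. A union bound over $s\le2\alpha^{-2}$ finishes this case.

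*POLY.* Here $V_{t+1}=F_t(V_t)$, where $F_t(V)=(1+\alpha_t)^{-1/2}(V-\nabla L(V))$. Put $\varepsilon_t=\alpha^3/(t+1)^3$. Let $\mathcal K_t$ be the set of $V\in\mathcal K$ at which all singular values of $I-\nabla^2L(V)$ are at least $\varepsilon_t$.

For $t\ge1$, the matrix $\eta_{t-1}\nabla^2L(W_t)$ is independent of $u_{t-1}$, and
$$\nabla^2L(V_t)=(1+\alpha u_{t-1}/t)\,\eta_{t-1}\nabla^2L(W_t).$$
Each eigenvalue is therefore within $\varepsilon_t$ of $1$ with probability at most $C\varepsilon_tt/\alpha$. Also $\nabla^2L(V_0)=O(\alpha)$. Summing over $t$, the probability that some $V_t$ lies in $\mathcal K\setminus\mathcal K_t$ is $O(\alpha^2)$.

Now condition on all the $u_t$. Let $\nu$ be the dimension of the parameter space. Cover $\mathcal K_t$ by $(C\alpha^{-1/2}/\varepsilon_t)^\nu$ balls of radius $c\varepsilon_t$ centered in $\mathcal K_t$. On each ball $F_t$ is injective, with Jacobian determinant at least $(c\varepsilon_t)^\nu$ in absolute value. So every measurable set $\mathcal Z$ satisfies
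$$\operatorname{vol}\big(\mathcal K_t\cap F_t^{-1}\mathcal Z\big)\le\big((t+1)/\alpha\big)^{C}\operatorname{vol}(\mathcal Z).\tag{7}$$

Let $\mathcal Z_s$ be the set of values of $V_s$ for which $s$ begins a quiet block but is not calm. The points $\bar V$ allowed in Step 1 have a $(\delta/\Lambda)$-net of size at most $\alpha^{-C}$. Applying Step 1 and Fubini's theorem at each net point,
$$\operatorname{vol}(\mathcal Z_s)\le\alpha^{-C}e^{-c\delta(K-1)s}.$$
The density of $V_0$ is at most $\alpha^{-C}$. Iterating (7),
$$\Pr\big[V_t\in\mathcal K_t\text{ for all }t<s,\ V_s\in\mathcal Z_s\big]\le\exp\big(Cs\ln(s/\alpha)-c\delta(K-1)s\big).$$
For $s\le\bar T$ we have $\ln(s/\alpha)\le C\Lambda^2/\alpha$, while $\delta(K-1)\ge\alpha^{-2}$. So the right side is at most $e^{-s/\alpha}$. Summing over $s\ge1$, the total failure probability is $O(\alpha^2)\le\alpha$.

**Step 3: A quiet block follows every calm time.** Let $s$ be calm with $\operatorname{tr}P_s\le B-1$. Choose $e$ with $\tau(s,e)\in[\delta/2,\delta]$. Lemma 2.5, with $Q=P_s+\delta I$ and $\rho=O(\delta)$, gives
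$$\|P_t-P_s\|+\|X_t\|\le C\delta\quad(s\le t\le e),\qquad\sum_{s\le t<e}\|X_t\|^2\le C\delta.\tag{8}$$
In particular $P_t\in\mathcal P$ and $V_t\in\mathcal K$ on this window. Fill $(s,e)$ with consecutive disjoint blocks.

*POLY.* Each block has $\sum\alpha_t\le4\alpha\Lambda$, so there are at least $c\delta/(\alpha\Lambda)$ blocks. By (8), one of them has $\sum\|X_t\|^2\le C\alpha\Lambda$. This is less than $(\delta/\Lambda)^2$, so that block is quiet.

*EXP.* There are at least $c\Lambda^4$ blocks, and each has $\sum\alpha_t=O(\delta/\Lambda^4)$. By (8), at most $C\Lambda$ of them violate the bound on the sum.

For the bound on the maximum, (1) and (8) give
$$f(X_{t+1})-f(X_t)=-\langle D_t,(P_t-H/2)D_t\rangle+O(\|X_t\|^3+\alpha^4)\le C\delta f(X_t)+C\alpha^4 .$$
Suppose $\|X_t\|>\delta/\Lambda$ in a block other than the first. Then each of the preceding $\lfloor1/\delta\rfloor$ iterates has $\|X\|^2\ge c\delta^2/\Lambda^2$. That block and its predecessor thus contribute at least $c\delta/\Lambda^2$ to the sum in (8). This can happen for at most $C\Lambda^2$ blocks, so some block is quiet.

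**Step 4: Conclusion.** Work on the event of Step 2, and let $t$ be as in the lemma. Start at the calm time $t_0$. By Steps 2 and 3, the window of each calm time $s\le t$ so obtained contains a later calm time. The requirement that earlier iterates lie in $\mathcal K$ holds by Lemma 2.3 and (8).

These windows therefore cover $[t_0,t]$. On each of them, (8) gives $\|X_u\|\le C_0\delta$ and $P_u+C_0\delta I\succeq H/2$. ∎
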